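# Privacy-preserving Decentralized Optimization Is as Hard as Oblivious Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when agents can minimize a sum of private convex functions accurately and privately without encryption. We allow the optimal solution and the local gradients at it to be disclosed, and we measure privacy by how often an efficient adversary identifies a local function from a finite list. Two agents can trivially achieve leakages that sum to one, by letting one of them publish its function. We prove that, in large enough dimension, any accurate algorithm that beats this by a constant yields oblivious transfer if the adversaries are the agents, and key agreement if the adversary is an eavesdropper. The reductions are explicit and apply to every polynomial-time algorithm. As a consequence, on every graph and for every collusion bound, privacy-preserving optimization is possible unconditionally, equivalent to key agreement, or equivalent to oblivious transfer.

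## I. Introduction

We study a network of $N$ agents that wish to solve

$$
\min_{x\in\mathbb R^n}\ \sum_{r=1}^N f_r(x), \tag{1}
$$

where the smooth and strongly convex function $f_r$ is known to agent $r$ alone. We write $x^*$ for the solution and $g_r=\nabla f_r(x^*)$.

Each standard way of protecting the $f_r$ has a price. Differential privacy costs accuracy [2], [3]. Homomorphic encryption costs computation and communication [4], [5]. Correlated masking needs links that the adversary cannot observe [6], [7]. A further line of work tries to avoid all three costs by hiding secrets in the dynamics of the algorithm [1], [8]; see also the survey [9].

Zhang, Gao, and Wang [1] gave this program a precise goal. Their function-decomposition algorithm converges exactly and uses no encryption. It concedes $x^*$ and the $g_r$, and it aims to hide the gradients at all other points from colluding agents and from eavesdroppers. Their supporting argument counts equations and unknowns. This leaves open whether any algorithm can meet the goal against statistical inference without public-key cryptography. Information-theoretic bounds cannot settle the question, since a lightweight scheme might leak information that no efficient attack can use.

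The known results of cryptography do not settle it either. A finite function with a common output is complete for secure two-party computation exactly when one of its level sets is not a product set [10]. The level sets of $(f_1,\dots,f_N)\mapsto(x^*,g_1,\dots,g_N)$ are all product sets. Noisy correlations yield oblivious transfer when they leak nothing [11], [12], or when they leak sufficiently little [13], [14], whereas we will allow leakage up to the trivial level. The closest results show that differentially private protocols for XOR or inner product imply key agreement or oblivious transfer [14]–[17]. Their hypothesis, differential privacy, is much stronger than the requirement that a function cannot be identified.

*Contributions:* We measure the leakage $\ell_r$ of agent $r$ on a scale from $0$ (blind guessing) to $1$ (certain identification).

1. If two agents have $\ell_i+\ell_j<1$ against complementary honest-but-curious coalitions, in large enough dimension, then oblivious transfer exists (Theorem 1). The same condition against an eavesdropper or a separating coalition gives key agreement (Theorem 2). Both primitives are obtained with standard security, for all large security parameters.
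2. The threshold $1$ is optimal (Proposition 1). In every dimension, including $n=1$, a small constant leakage has the same consequences (Corollary 1).
3. For every graph and collusion bound, we identify the assumption that is necessary and sufficient (Theorem 3).

The reduction uses several known ideas. The Hessian determinant appears as a Jacobian in the analysis of objective perturbation [18]. Parity checks on noisy correlations go back to [11], the use of a shared unit vector comes from private information retrieval [19], and the Fourier step follows the idea of [20]. Splitting a network between two parties is the argument of [21].

*Organization:* Sec. II gives the attack model and the cited results. Sec. III presents the reduction. Its correctness is analyzed in Sec. IV and its privacy in Sec. V. Sec. VI treats tightness and general networks, and Sec. VII concludes.

## II. Background

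### A. Attack Model

The $N\ge2$ agents are the vertices of a connected undirected graph $G$. An *algorithm* $\Pi$ is any randomized message-passing protocol on $G$ that runs in time polynomial in a common parameter $\lambda$. For an iterative method, $\lambda$ may be the number of iterations. The agents have independent coins and share no secret in advance. All problem parameters are fixed as $\lambda\to\infty$, and *efficient* means probabilistic polynomial time in $\lambda$.

We use the two adversaries of [1]. The *view* of an *honest-but-curious coalition* consists of the inputs, coins, and messages of its members, all of whom follow $\Pi$. The view of an *external eavesdropper* consists of all messages.

### B. Accuracy and Leakage

Agent $r$ holds an index $h_r\in\{1,\dots,M\}$, where $M\ge2$, and a vector $u_r$. Its function is

$$
f_r(x)=\varphi_{r,h_r}(x)+u_r^Tx .
$$

The candidates $\varphi_{r,a}$ are public and satisfy the following condition.

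**Assumption 1.** Each $\varphi_{r,a}$ is twice continuously differentiable, and its gradient is computable in time polynomial in the number of digits required. There are constants $\mu,L,\Delta>0$ such that $\mu I_n\preceq\nabla^2\varphi_{r,a}\preceq LI_n$ everywhere and

$$
\nabla^2\varphi_{r,a+1}\succeq\nabla^2\varphi_{r,a}+\Delta I_n\quad\text{on }[-1,1]^n .
$$

Examples are squared distances with a private weight, and logistic losses with a private ridge coefficient. We put

$$
\kappa=\exp\!\big(n\Delta^2/(NL)^2\big).
$$

Fix a power of two $R$ such that $R\ge1+\|\nabla\varphi_{r,a}(x)\|_\infty$ for all $r,a$ and all $x\in[-1,1]^n$. We take $u_r\in[-R,R]^n$, and agent $r$ reads as many binary digits of $u_r$ as it needs. Let $x_r$ be its output. The algorithm is *$\delta$-accurate* if, for every input,

$$
\limsup_{\lambda\to\infty}\ \Pr\Big[\max_r\|x_r-x^*\|_\infty>\delta\Big]\le\delta .
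$$

An exactly convergent algorithm is $\delta$-accurate for every $\delta>0$, whatever its rate.

We test privacy on inputs for which the conceded information says nothing about $h=(h_1,\dots,h_N)$. Let

$$
\Omega=\Big\{(x,g_1,\dots,g_N)\in[-1,1]^{(N+1)n}:\ \textstyle\sum_r g_r=0\Big\},
$$

with Lebesgue measure in the coordinates $(x,g_1,\dots,g_{N-1})$. Draw $(x^*,g)$ uniformly from $\Omega$, set

$$
u_r=g_r-\nabla\varphi_{r,h_r}(x^*), \tag{2}
$$

and run $\Pi$. Then $x^*$ solves (1) and $\nabla f_r(x^*)=g_r$. Let $P_h$ be the law of this execution. It can be sampled efficiently with negligible statistical error by evaluating (2) with extra digits, because $u$ has a bounded density.

**Definition 1.** Draw $h$ uniformly and an execution from $P_h$. Agent $i$ has *leakage at most $\ell$* to an adversary if every efficient attack, given the adversary's view and the indices $(h_r)_{r\ne i}$, outputs $h_i$ with probability at most

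$$
\frac1M+\Big(1-\frac1M\Big)\ell+o(1).
$$

As in differential privacy, the attack is told the other indices. A coalition of all other agents knows them anyway. The requirement is weak: an algorithm that narrows a million candidates down to three equally likely ones has leakage below $1/3$.

### C. Oblivious Transfer and Key Agreement

The *advantage* of a predictor of a bit is $2\Pr[\text{correct}]-1$. A *$(p,q,\varepsilon)$-weak oblivious transfer* is an efficient two-party protocol in which Alice outputs bits $(m_0,m_1)$ and Bob outputs bits $(c,y)$. With $e=y\oplus m_c$, the following must hold for all large $\lambda$:

- $\Pr[e=1]\le\varepsilon$.
- Each efficient predictor of $c$ from Alice's view and $e$ has advantage at most $p$.
- Each efficient predictor of $m_{1-c}$ from Bob's view and $e$ has advantage at most $q$.

Honest-but-curious *oblivious transfer* (OT) is the case in which all three quantities are negligible. *Key agreement* (KA) gives two parties the same bit, except with negligible probability, while each efficient eavesdropper has negligible advantage. OT implies KA [22].

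**Fact 1** ([23], [24]). *For constants $p+q<1$ there is an $\varepsilon>0$ such that a $(p,q,\varepsilon)$-weak oblivious transfer implies OT.*

This combines three results in [24]. For $\varepsilon=0$, a constant number of calls reduces $p$ and $q$ below any given positive constant (Sec. 6.4). A nonzero $\varepsilon$ changes the outcome by $O(\varepsilon)$. Sufficiently small constant parameters can then be made negligible (Sec. 6.6), and these reductions remain valid computationally (Ch. 7).

**Fact 2** ([25]). *For every $\theta>0$ there is an $\varepsilon>0$ with the following property. Suppose that, for all large $\lambda$, an efficient protocol gives Alice and Bob bits that differ with probability at most $\varepsilon$, and each efficient eavesdropper mispredicts Alice's bit with probability at least $\theta$. Then KA exists.*

The bits in Fact 2 can always be made unbiased by adding a public random bit.

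**Fact 3** ([26], [27]). *On a complete network with private links, every polynomial-time function can be computed so that the view of any $t$ honest-but-curious agents can be efficiently simulated from their inputs and the output. This holds unconditionally if $2t<N$. If OT exists, it holds with computational indistinguishability for every $t<N$.*

## III. Oblivious Transfer from Decentralized Optimization

The key observation is that independent indices become correlated once we condition on $(x^*,g)\in\Omega$. The reason is that the Jacobian of (2) is $\det\sum_r\nabla^2f_r(x^*)$, which does not factor over the agents. We use this correlation to give two parties shares of a unit vector whose nonzero position neither can locate without attacking $\Pi$.

Fix agents $i\ne j$ and a set $S$ with $i\in S$ and $j\notin S$. Alice simulates the agents in $S$ and Bob those in the complement $S^c$. Fix an integer $K\ge4$ and put $\tau=K^{-2}$.

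The *public data* are uniform indices $h_r$ for $r\ne i,j$, together with a pair $(a,b)\in\{1,\dots,M\}^2$ drawn uniformly subject to $a+b\ne M+1$. Define the nonempty index sets

$$
(I,J)=\begin{cases}(\{a':a'>a\},\ \{b':b'>b\}),&a+b\le M,\\ (\{a':a'<a\},\ \{b':b'<b\}),&a+b\ge M+2.\end{cases} \tag{3}
$$

Write $W_{a'b'}(x)=\det\sum_r\nabla^2\varphi_{r,h_r}(x)$ when $(h_i,h_j)=(a',b')$. For $a'\in I$ and $b'\in J$, let

$$
\begin{aligned}
\alpha(a,x)&=\frac{\tau}{W_{ab}(x)},&\qquad \alpha(a',x)&=\frac1{|I|\,W_{a'b}(x)},\\
\beta(b,x)&=\tau,&\qquad \beta(b',x)&=\frac{W_{ab}(x)}{|J|\,W_{ab'}(x)} .
\end{aligned} \tag{4}
$$

Set $\alpha$ and $\beta$ to zero at all other indices. Choose a constant $\rho>0$ with $\rho\alpha\le1$ and $\rho\beta\le1$.

A *trial* proceeds as follows. Alice draws $h_i$ and Bob draws $h_j$, privately and uniformly. For each simulated agent they draw $u_r$ uniformly from $[-R,R]^n$, and they run $\Pi$. Agent $r$ *passes* if $x_r$ and its computed value of $\nabla f_r(x_r)$ lie in $[-1,1]^n$. If all her agents pass, Alice accepts with probability $\rho\alpha(h_i,x_i)$. If all his agents pass, Bob accepts with probability $\rho\beta(h_j,x_j)$. They announce their decisions. A trial accepted by both is called a *sample*.

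---

**Algorithm I**

**Initial Setup:** The parties draw the public data.

1. They repeat trials until they have a batch of $K$ samples. For sample $s$, Alice records $v_s=\mathbf 1[h_i\ne a]$ and Bob records $w_s=\mathbf 1[h_j=b]$.
2. They exchange $\bigoplus_sv_s$ and $\bigoplus_sw_s$. If these bits are equal, they discard the batch and return to step 1.
3. They publicly draw independent uniform vectors $\mathbf c,\mathbf d\in\{0,1\}^K$. Alice sends $\bigoplus_sc_sv_s$ and Bob sends $\bigoplus_sd_sw_s$.
4. Alice computes $d=\bigoplus_sd_s(v_s\oplus w_s)$ and Bob computes $c=\bigoplus_sc_s(v_s\oplus w_s)$.

**Output:** Alice outputs $m_0=\bigoplus_sc_sd_sv_s$ and $m_1=m_0\oplus d$. Bob outputs $c$ and $y=\bigoplus_sc_sd_sw_s$.

---

The parties stop with arbitrary outputs if they use more than $\lambda$ trials. We will see that trials and batches succeed with probabilities bounded below independently of $\lambda$, so this happens with probability $o(1)$.

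## IV. Correctness Analysis

We first quantify the failure of the Jacobian to factor.

**Lemma 1.** *For $a'\in I$, $b'\in J$, and $x\in[-1,1]^n$,*

$$
\frac{W_{ab}(x)\,W_{a'b'}(x)}{W_{a'b}(x)\,W_{ab'}(x)}\le\frac1\kappa . \tag{5}
$$

*Proof.* Let $H$ be the total Hessian at $x$ when $(h_i,h_j)=(a,b)$. Put

$$
D_1=\nabla^2(\varphi_{i,a'}-\varphi_{i,a})(x),\qquad D_2=\nabla^2(\varphi_{j,b'}-\varphi_{j,b})(x).
$$

By (3), both matrices are $\succeq\Delta I_n$ or both are $\preceq-\Delta I_n$. For $z\in[0,1]^2$, the matrix $X=H+z_1D_1+z_2D_2$ is a convex combination of total Hessians, so $0\prec X\preceq NL\,I_n$. Therefore

$$
\frac{\partial^2\log\det X}{\partial z_1\partial z_2}
=-\operatorname{tr}(X^{-1}D_1X^{-1}D_2)
\le-\Delta^2\operatorname{tr}X^{-2}\le-\frac{n\Delta^2}{(NL)^2}.
$$

Integrating over the unit square gives (5). ∎

Every sample has one of four types.

| Type | $(h_i,h_j)$ lies in | $v$ | $w$ |
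|---|---|---|---|
| marked | $\{a\}\times\{b\}$ | 0 | 1 |
| $I$ | $I\times\{b\}$ | 1 | 1 |
| $J$ | $\{a\}\times J$ | 0 | 0 |
| bad | $I\times J$ | 1 | 0 |

An *ideal sample* of one of the first three types has $(h_i,h_j)$ uniform on the listed set and execution law $P_h$.

**Lemma 2.** *Let $\kappa\ge K^6$ and $\xi>0$. There is a $\delta_0>0$ such that the following holds for every $\delta_0$-accurate $\Pi$, all public data, and all large $\lambda$. A trial succeeds with probability bounded below independently of $\lambda$. A sample is within total variation distance $\xi$ of a mixture of the four types with relative weights*

$$
\tau:1:1:\tau',\qquad \tau'\le\tau^2, \tag{6}
$$

*whose first three components are ideal.*

*Proof.* Fix $h$. By strong convexity, (2) is a bijection from $(x^*,g_1,\dots,g_{N-1})\in\mathbb R^{Nn}$ to $(u_1,\dots,u_N)\in\mathbb R^{Nn}$. Replacing $u_N$ by

$$
\sum_ru_r=-\sum_r\nabla\varphi_{r,h_r}(x^*)
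$$

shows that its Jacobian determinant has absolute value $W_{h_ih_j}(x^*)$. It maps $\Omega$ into $[-R,R]^{Nn}$. Hence, in a trial with indices $h$, the density of $(x^*,g)$ on $\Omega$ is $(2R)^{-Nn}W_{h_ih_j}(x^*)$. The same expression bounds the density outside $\Omega$.

Consider first an *exact trial*, in which the acceptance decisions use $x^*$ and $g_r$ in place of the computed values. The accepted part of the law of $(h_i,h_j,x^*,g)$ has density on $\Omega$ proportional to

$$
\alpha(h_i,x^*)\,\beta(h_j,x^*)\,W_{h_ih_j}(x^*).
$$

By (4), this equals $\tau^2$, $\tau/|I|$, and $\tau/|J|$ on the first three types. By Lemma 1, it is at most $1/(\kappa|I||J|)$ on the bad type. Summing over the indices and dividing by $\tau$ gives (6), since $1/(\kappa\tau)\le\tau^2$.

On the first three types the density is constant, so $(x^*,g)$ is uniform on $\Omega$. Acceptance depends only on the inputs and fresh coins, so the execution has law $P_h$. The acceptance probability is a positive constant that does not depend on $\Pi$ or $\lambda$.

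Now couple an actual trial of a $\delta$-accurate algorithm with an exact trial. By Fatou's lemma, all outputs are within $\delta$ of $x^*$ except with probability $\delta+o(1)$. When they are, the event that all agents pass can differ between the trials only if $\|(x^*,g)\|_\infty$ is within $O(\delta)$ of $1$. This has probability $O(\delta)$, because the density is bounded.

Finally, $\alpha$ and $\beta$ are uniformly continuous on the cube. They may also be replaced by dyadic step functions with arbitrarily small error, which makes the decisions efficient. The probability that the two trials differ in success is thus arbitrarily small for small $\delta$ and large $\lambda$. Conditioning on success proves the lemma, as there are finitely many values of the public data. ∎

An *ideal batch* has an ideal marked sample at a uniform position $T\in\{1,\dots,K\}$. Its other samples are independent and ideal, each of type $I$ or $J$ with probability $1/2$.

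**Lemma 3.** *Let $\kappa\ge K^6$. There is a $\delta_0>0$ such that, for every $\delta_0$-accurate $\Pi$ and all large $\lambda$, the batch retained by Algorithm I is within total variation distance $3K^{-2}$ of an ideal batch. In particular, $\Pr[y\ne m_c]\le3K^{-2}$.*

*Proof.* Suppose first that the samples follow the mixture (6) exactly. A batch is retained when an odd number of its samples are marked or bad. Under (6), the possibilities have the following weights.

- One marked sample and no bad sample: $K\tau2^{K-1}$. Conditioned on this event, the batch is ideal.
- One bad sample and no marked sample: at most $K\tau^22^{K-1}$.
- At least three marked or bad samples: at most $\sum_{s\ge3}\binom Ks(2\tau)^s2^{K-s}\le2^K(K\tau)^3/4$.

The last two weights together, divided by the first, are at most $\tau+(K\tau)^2/2=\frac32K^{-2}$.

The probability of retention is bounded below in terms of $K$. Taking $\xi$ small enough in Lemma 2 therefore changes the law of the retained batch by at most $K^{-2}$. The limit on the number of trials adds $o(1)$.

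In an ideal batch, $v_s\oplus w_s=\mathbf 1[s=T]$. Thus $c=c_T$, $d=d_T$, and $y\oplus m_0=c_Td_T=cd$, which means $y=m_c$. ∎

## V. Privacy Analysis

In this section we turn attacks on the reduction into attacks on $\Pi$. A *test for agent $i$* is an efficient procedure that receives the public data and an adversary's view of one execution, and then may *fire*. Let $\sigma$ be its probability of firing on an ideal marked sample, and $\theta$ its probability of firing on an ideal sample of type $I$. Both are averaged over the public data. Tests for agent $j$ are defined with $J$ in place of $I$.

**Lemma 4.** *If agent $i$ has leakage at most $\ell_i$ to the adversary, then every test satisfies $\sigma\le\ell_i+M\theta+o(1)$. The same holds for agent $j$.*

*Proof.* We construct an attack as in Definition 1. It knows $(h_r)_{r\ne i}$, sets $b=h_j$, and lists the candidates in the order

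$$
1,2,\dots,M-b;\qquad M,M-1,\dots,M+2-b;\qquad M+1-b .
$$

Either of the first two groups may be empty. For each candidate $a$ except the last, the attack runs the test with the pair $(a,b)$. It outputs the first $a$ whose test fires, or the last candidate if none fires.

By (3), if $a$ precedes $h_i$ in the list, then $h_i$ belongs to the set $I$ determined by $(a,b)$. Conditioned on $h_i\in I$, the execution is an ideal sample of type $I$. There are $M-1$ tests for each $b$, so a test preceding $h_i$ fires with probability at most $(M-1)\theta$.

With probability $1/M$, the index $h_i$ is the last candidate. Otherwise $(h_i,b)$ is uniform subject to $h_i+b\ne M+1$, and the test for $h_i$ fires with probability $\sigma$. The attack therefore succeeds with probability at least

$$
\frac1M+\Big(1-\frac1M\Big)\sigma-(M-1)\theta
=\frac1M+\Big(1-\frac1M\Big)(\sigma-M\theta).
$$

The claim follows from Definition 1. ∎

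The next lemma shows that Algorithm I preserves both leakages almost exactly.

**Lemma 5.** *Under the conditions of Lemma 3, suppose that agent $i$ has leakage at most $\ell_i$ to $S^c$ and agent $j$ has leakage at most $\ell_j$ to $S$. Then Algorithm I is a weak oblivious transfer with parameters*

$$
\Big(\ell_j+\frac{4M}{\sqrt K},\ \ \ell_i+\frac{4M}{\sqrt K},\ \ \frac3{K^2}\Big).
$$

*Proof.* The error bound is Lemma 3. Consider an efficient predictor of $m_{1-c}$ from Bob's view and $e$, and let $q$ be its advantage.

*Step 1: Reduction to an ideal batch.* Bob's view can be generated efficiently from the public data, the views $V_1,\dots,V_K$ of $S^c$ in the retained executions, the vectors $\mathbf c,\mathbf d$, and the bit $c$. Indeed:

- Given the public data, the discarded trials and batches are independent of the retained executions. They can be generated by simulating both parties.
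- Bob's acceptance coins for sample $s$ can be resampled from $V_s$.
- Alice's two parity messages for the retained batch are $1\oplus\bigoplus_sw_s$ and $c\oplus\bigoplus_sc_sw_s$.

Replacing the retained batch by an ideal batch changes the advantage by at most $6K^{-2}$. In an ideal batch, $e=0$ and $m_{1-c}=y\oplus d_T$. Let $\omega$ collect the public data, $V_1,\dots,V_K$, the vector $\mathbf c$, the bit $c=c_T$, and all coins used for simulation and prediction. We obtain an efficient function $F(\omega,\mathbf d)\in\{-1,1\}$ with

$$
\mathbb E\big[F(\omega,\mathbf d)(-1)^{d_T}\big]\ge q-6K^{-2}-o(1).
$$

The vector $\mathbf d$ is uniform and independent of $(\omega,T)$. Put $\hat F_s(\omega)=\mathbb E_{\mathbf d}[F(\omega,\mathbf d)(-1)^{d_s}]$. Then

$$
\mathbb E\hat F_T\ge q-6K^{-2}-o(1),\qquad \sum_{s=1}^K\hat F_s(\omega)^2\le1\ \text{ for every }\omega, \tag{7}
$$

where the second bound is Bessel's inequality.

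*Step 2: A test for agent $i$.* Given the public data and a view $V$, choose $T$ uniformly and set $V_T=V$. Generate the other views as in an ideal batch, draw $\mathbf c$, set $c=c_T$, and draw the remaining coins of $\omega$. Keeping $\omega$ fixed, let $Z$ be the average of $F(\omega,\mathbf d)(-1)^{d_T}$ over $K$ independent choices of $\mathbf d$. Fire with probability $|Z|$.

If $V$ comes from an ideal marked sample, the test has built an ideal batch. Hence $\sigma=\mathbb E|Z|\ge\mathbb E\hat F_T$, and (7) bounds this from below.

*Step 3: The test rarely fires on type $I$.* Suppose that $V$ comes from an ideal sample of type $I$. Let $\mathcal T$ be the set of positions $s$ that have type $I$ and satisfy $c_s=c$. All views of type $I$, including $V$, now have the same law. Thus $T$ is uniform on $\mathcal T$ given $\omega$ and the types.

Moreover, $|\mathcal T|-1$ is binomial with parameters $K-1$ and $1/4$. The second bound in (7) gives

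$$
\mathbb E\hat F_T^2\le\mathbb E\frac1{|\mathcal T|}=\frac{4\big(1-(3/4)^K\big)}{K}\le\frac4K .
$$

Given $(\omega,T)$, the variable $Z$ has mean $\hat F_T$ and variance at most $1/K$. Therefore $\theta=\mathbb E|Z|\le\sqrt{5/K}<3/\sqrt K$.

*Step 4: Conclusion.* Lemma 4 yields

$$
q\le\ell_i+\frac{3M}{\sqrt K}+\frac6{K^2}+o(1),
$$

which is at most $\ell_i+4M/\sqrt K$ for large $\lambda$.

Alice knows $d_T$ and must predict $c_T$. Her view is handled in the same way, with $(j,J,\mathbf d,\mathbf c)$ in place of $(i,I,\mathbf c,\mathbf d)$. ∎

We can now state the main results. In both theorems, $\kappa_0$ depends only on $(M,\ell_i,\ell_j)$. The constant $\delta_0$ may also depend on the candidate functions, but it does not depend on the algorithm.

**Theorem 1.** *Let $\ell_i+\ell_j<1$. There is a $\kappa_0$ such that, whenever Assumption 1 holds with $\kappa\ge\kappa_0$, there is a $\delta_0>0$ with the following property. Let $i\in S$ and $j\in S^c$. If some $\delta_0$-accurate algorithm gives agent $i$ leakage at most $\ell_i$ to $S^c$, and agent $j$ leakage at most $\ell_j$ to $S$, then OT exists.*

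*Proof.* Choose rational $p>\ell_j$ and $q>\ell_i$ with $p+q<1$, and take $\varepsilon$ from Fact 1. Choose $K$ so that

$$
4M/\sqrt K\le\min\{p-\ell_j,\ q-\ell_i\},\qquad 3K^{-2}\le\varepsilon .
$$

Set $\kappa_0=K^6$. By Lemma 5, Algorithm I is a $(p,q,\varepsilon)$-weak oblivious transfer, and Fact 1 applies. ∎

**Theorem 2.** *Let $\ell_i+\ell_j<1$. There is a $\kappa_0$ such that, whenever Assumption 1 holds with $\kappa\ge\kappa_0$, there is a $\delta_0>0$ with the following property. Let the adversary be an external eavesdropper, or a coalition $C$ that contains neither $i$ nor $j$ and separates them in $G$. If some $\delta_0$-accurate algorithm gives agents $i$ and $j$ leakages at most $\ell_i$ and $\ell_j$ to this adversary, then KA exists.*

*Proof.* Take $S=\{i\}$ in the first case. In the second, let $S$ be the component of $i$ in $G-C$. Either way, the adversary's view determines all messages between $S$ and $S^c$.

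Alice and Bob draw the public data, generate one sample, and output $v$ and $w$. Apply Lemma 2 with $\xi=\tau$ and $\kappa_0=K^6$, where $K$ is chosen below. By (6), the outputs differ with probability at most $2\tau+o(1)$.

Let $D$ be an efficient predictor of $v$ from the transcript. The failed trials can be simulated, so we may regard $D$ as receiving the public data and the adversary's view of the sample. Define a test for $i$ that fires when $D=0$, and a test for $j$ that fires when $D=1$. On an ideal marked sample their firing probabilities sum to one. With $\gamma=1-\ell_i-\ell_j$, Lemma 4 gives

$$
\theta_i+\theta_j\ge\gamma/M-o(1).
$$

Here $\theta_i$ and $\theta_j$ are the error probabilities of $D$ on ideal samples of types $I$ and $J$. Each of these types has probability at least $1/3$ under (6). So $D$ errs with probability at least $\gamma/(3M)-\tau-o(1)$.

Take $\varepsilon$ from Fact 2 for $\theta=\gamma/(4M)$. Choosing $K$ so that $\tau<\min\{\gamma/(12M),\varepsilon/2\}$ completes the proof. ∎

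The condition on $\kappa$ can be dropped when the leakage is small.

**Corollary 1.** *Let $M=2$ and let Assumption 1 hold in any dimension $n\ge1$. There are $\ell_0,\delta_0>0$ such that the implications of Theorems 1 and 2 hold for $\ell_i=\ell_j=\ell_0$, with no condition on $\kappa$.*

*Proof.* Let $\kappa_0$ serve both theorems for leakages $1/3$, and choose $k$ with $\kappa^k\ge\kappa_0$. Run $k$ independent copies of $\Pi$ with the same indices and separate linear terms. This solves a separable problem in dimension $kn$, for which Assumption 1 holds with $\kappa^k$ in place of $\kappa$. The combined algorithm is $k\delta$-accurate if $\Pi$ is $\delta$-accurate, and its test law is $P_h^{\otimes k}$.

For $M=2$, leakage bounds the difference between the probabilities that an attack outputs $2$ under $h_i=2$ and under $h_i=1$. Change $h_i$ in one copy at a time. An attack can sample the other copies itself, so this hybrid argument bounds the combined leakage by $k\ell_0$. Take $\ell_0=1/(3k)$. ∎

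**Remark 1.** The reductions use $\Pi$ and the attacks only as subroutines. By the separation in [28], privacy as in Theorem 1 or 2 has no black-box construction from one-way functions. By [22], privacy as in Theorem 1 has no black-box construction even from public-key encryption.

## VI. Tightness and General Networks

### A. Optimality of the Threshold

**Proposition 1.** *For any agents $i\ne j$ and rational $\ell\in[0,1]$, there is an exactly convergent algorithm in which $i$ and $j$ have leakages at most $\ell$ and $1-\ell$. This holds unconditionally, against an eavesdropper colluding with all agents other than the target.*

*Proof.* See the Appendix. ∎

For two agents in large dimension, the picture is therefore complete. A total leakage of $1$ needs no cryptography. Any constant improvement yields OT, and by the next theorem OT brings the total down to $0$.

### B. The Assumption Required by Each Network

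Fix $0\le t<N$. The adversary may be any coalition of at most $t$ agents that excludes the target. If the links are *public*, it also sees every message. Otherwise the links are *private*. Call an algorithm *$\ell$-private* if every agent has leakage at most $\ell$ to every such adversary.

**Theorem 3.** *Let $0\le\ell<1/2$. Suppose that Assumption 1 holds with $\kappa$ sufficiently large in terms of $M$ and $\ell$, and that $\delta>0$ is sufficiently small. Then the existence of a $\delta$-accurate, $\ell$-private algorithm is determined as follows.*

| Network and adversary | An algorithm exists |
|---|---|
| $2t\ge N$ | if and only if OT exists |
| $2t<N$, and the links are public or removing at most $t$ agents can disconnect $G$ | if and only if KA exists |
| all other cases | unconditionally |

*Whenever such an algorithm exists, so does an exactly convergent $0$-private one. For $M=2$ and sufficiently small $\ell$, the same classification holds in every dimension.*

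*Proof.* See the Appendix. ∎

### C. Comparison with the Algorithm in [1]

Consider the quadratic problem simulated in [1], with two agents and private weights. Up to a constant, $f_r(x)=\frac{\eta_r}2\|x-y_r\|^2$ with $\eta_r\in\{\mu,L\}$. The conceded information gives $y_r=x^*-g_r/\eta_r$, so identifying the weight reveals the whole function.

Our proofs use $\kappa$ only through (5). In this example we may therefore take

$$
\kappa=\Big(\frac{(\mu+L)^2}{4\mu L}\Big)^n .
$$

Thus Theorems 1 and 2 apply even to scalar quadratics once $L/\mu$ is large.

Every convergent polynomial-time implementation of the algorithm in [1] meets our accuracy hypothesis, however it chooses its decompositions. The counting argument in [1] shows that the adversary has fewer equations than unknowns. It does not bound the probability of a correct inference. For large $\kappa$, any constant bound $\ell_1+\ell_2<1$ against the two agents would turn that algorithm into an oblivious transfer protocol.

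## VII. Conclusions

We have shown that accurate decentralized optimization with privacy beyond the optimal solution and the gradients at it is equivalent to oblivious transfer when half of the agents may collude. With an honest majority, it is equivalent to key agreement if the adversary can eavesdrop or separate the network, and it needs no assumption otherwise. In large dimension, the necessity results apply as soon as two agents are better protected than they would be if one of them published its function. For small $\kappa$ we obtain a positive leakage threshold, but we do not determine its exact value.

## Appendix

### A. A Rounded Solution

Let $\Phi$ take all the indices and the first $3\lambda$ digits of each entry of $u$. Using gradient descent, it computes a point within $2^{-2\lambda}$ of $x^*$, and it rounds each coordinate down to a multiple of $2^{-\lambda}$. By Assumption 1, this is possible in polynomial time for all large $\lambda$.

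Under $P_h$, the point $x^*$ is uniform on $[-1,1]^n$. So the output of $\Phi$ equals the rounding of $x^*$ itself, except with probability $O(n2^{-\lambda})$. By (2), that rounding and the inputs of all agents other than $i$ are functions of $(x^*,g,(h_r)_{r\ne i})$, which is independent of $h_i$. Consequently:

$(\ast)$ *Given the output of $\Phi$ and all inputs other than that of agent $i$, no attack finds $h_i$ with probability above $1/M+o(1)$.*

### B. Proof of Proposition 1

A public coin selects agent $j$ as the solver with probability $\ell$, and agent $i$ otherwise. All other agents broadcast their inputs to $\Phi$, and the solver broadcasts the value of $\Phi$.

By $(\ast)$, the solver's index is guessed with probability at most $1/M+o(1)$. Hence $h_i$ is guessed with probability at most $\ell+(1-\ell)/M+o(1)$, which is leakage $\ell$. The same calculation gives leakage $1-\ell$ for agent $j$. ∎

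### C. Proof of Theorem 3

*Necessity.* If $2t\ge N$, split the agents into two nonempty sets of size at most $t$. Choose one agent in each and apply Theorem 1, using $2\ell<1$. If the links are public, apply Theorem 2 to the eavesdropper. If a set $C$ of at most $t$ agents disconnects $G$, apply Theorem 2 to agents in different components of $G-C$. For $M=2$ and small $\ell$, use Corollary 1 instead.

*Sufficiency.* We first emulate a complete network with private links.

In the first two rows of the table KA is available, since OT implies KA. Each pair of agents runs it along a path of $G$ and uses the resulting bits as one-time pads.

In the third row, adjacent agents use their private link. By Menger's theorem, nonadjacent agents are joined by $t+1$ internally disjoint paths. They send one XOR share of each message along each path, as in [29]. A coalition that contains neither endpoint misses at least one share.

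The agents now compute $\Phi$ using Fact 3. Their outputs converge to $x^*$. The adversary's view can be simulated from its own inputs and the output, so $(\ast)$ gives leakage $0$. ∎
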